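# Tight Runtime Bounds for Two MMAS Variants on LeadingOnes

Claude

*Autonomous unpublished manuscript*

## Abstract

MMAS\* and MMAS are two simple variants of the MAX-MIN ant system. The first accepts only strict improvements, and the second also accepts equally good solutions. We prove that, for every evaporation factor $2^{-n/2}\le\rho\le1$, both have expected optimization time
$$\Theta\!\left(\frac{n}{\rho\,\ln(1+1/(n\rho))}\right)$$
on LeadingOnes. This closes the gap between the known bounds for MMAS\* and provides the lower bound for MMAS that Neumann, Sudholt and Witt left open. We also determine leading constants. The expected time of MMAS\* is $(1+o(1))\frac{e-1}{2}n^2$ if $n\rho\to\infty$, and $(1+o(1))\frac{\pi^2}{12}\cdot\frac{n}{\rho\ln(1/(n\rho))}$ if $n\rho\to0$ and $\rho=1/\mathrm{poly}(n)$. The first formula also holds for MMAS if $n\rho/\ln n\to\infty$.

## 1 Introduction

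Ant Colony Optimization (ACO) is a family of randomized search heuristics that store their experience in pheromone values. The evaporation factor $\rho$ controls how fast these values change, and a basic task of runtime analysis is to quantify its effect. LeadingOnes is a standard test case. Its bits become relevant one after another, so most pheromone values fluctuate for a long time before selection acts on them.

Gutjahr and Sebastiani (2008) and Neumann, Sudholt and Witt (2007) analyzed variants of the MAX-MIN ant system (Stützle and Hoos, 2000) that reinforce the best-so-far solution in every iteration. Theorem 10 of the latter report states the lower bound $\Omega(n^2+n/\rho)$ for MMAS\* on LeadingOnes. That statement is too strong for small $\rho$. The journal version (Neumann, Sudholt and Witt, 2009) instead proves
$$\Omega\!\left(n^2+\frac{n}{\rho\log(2/\rho)}\right)$$
for MMAS\* with $\rho=1/\mathrm{poly}(n)$. For both algorithms it proves the upper bounds $O(n^2+n/\rho)$ and $O(n^2\rho^{-\gamma}+n/(\rho\log(1/\rho)))$, for every constant $\gamma>0$. To our knowledge, these are the best bounds stated so far. Exact formulas are known in settings where pheromones take only two values, namely for the (1+1) EA (Böttcher, Doerr and Neumann, 2010; Sudholt, 2013) and for bivalent ACO (Kergaßner, Keszocze and Wanka, 2024).

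The 2007 report leaves a corresponding lower bound for MMAS open, and we know of no later solution. The argument for MMAS\* relies on the best-so-far solution being exchanged at most $n$ times. Each solution is then reinforced for a long time, which drives the pheromones of irrelevant bits to their borders. MMAS may exchange its solution far more often, and the resulting updates tend to cancel.

We show that both algorithms need expected time $\Theta(n/(\rho\ln(1+1/(n\rho))))$ for $2^{-n/2}\le\rho\le1$. Within this range, the bound stated in 2007 is therefore correct exactly when $\rho=\Omega(1/n)$. The order of our upper bound can also be obtained by tuning the free parameter in the layering argument of Neumann, Sudholt and Witt (2009); see the account by Kötzing, Neumann, Sudholt and Wagner (2011). The new part is the lower bound. It covers MMAS, and it also improves the bound for MMAS\*. At $\rho=1/(n\ln n)$, for example, it gives $\Omega(n^2\log n/\log\log n)$ instead of $\Omega(n^2)$.

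We then determine the leading constant for MMAS\* with $\rho=1/\mathrm{poly}(n)$ when $n\rho\to\infty$ or $n\rho\to0$, and for MMAS when $n\rho/\ln n\to\infty$.

Section 2 defines the algorithms. Section 3 studies bits that have not yet influenced the fitness. Section 4 proves the runtime bounds, and Section 5 lists the cases that remain open.

## 2 Algorithms

The function $\mathrm{LO}(x)=\sum_{i=1}^n\prod_{j=1}^i x_j$, called LeadingOnes, is to be maximized. On the usual chain construction graph, an ant sets the bits independently. Bit $i$ is set to 1 in step $t$ with probability $p_{i,t}$, the pheromone value of its 1-edge. Let $[u]$ denote the point of the interval $[1/n,1-1/n]$ closest to $u$.

**Algorithm 1 (MMAS\* and MMAS).** Set $p_{i,1}=1/2$ for all $i$. In step $t=1,2,\dots$:

1. Construct $x$ by setting $x_i=1$ if and only if $U_{i,t}<p_{i,t}$. The $U_{i,t}$ are independent and uniform on $[0,1]$.
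2. Set $x^*:=x$ if $t=1$, or if $\mathrm{LO}(x)>\mathrm{LO}(x^*)$ (for MMAS\*), or if $\mathrm{LO}(x)\ge\mathrm{LO}(x^*)$ (for MMAS). The step is then called *accepted*.
3. Set $p_{i,t+1}=[(1-\rho)p_{i,t}+\rho x_i^*]$ for all $i$.

To avoid boundary cases, we run the algorithms forever on infinite bit strings, keeping the borders $1/n$ and $1-1/n$. Let $\ell_t$ be the fitness of $x^*$ after step $t$, and let $T_i=\min\{t:\ell_t\ge i\}$. Thus $T_0=1$, and every step $T_i$ is accepted. Up to step $T_n$, the first $n$ bits behave exactly as in the original algorithm. The optimization time is therefore $T=T_n$.

Throughout, $n$ is sufficiently large, and $c,C$ denote positive absolute constants that may change from line to line. We write
$$N=\frac1\rho,\qquad \kappa=\frac1{n\rho},\qquad w=\lceil N/4\rceil\le N.$$
Pheromones change only moderately within $w$ steps. Since $(1-\rho)^{w-1}\ge3/4$,
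$$\tfrac34\,p_{i,s}\le p_{i,t}\le\tfrac14(1+3p_{i,s})\qquad\text{for }0\le t-s<w.\tag{1}$$

Finally, let $Y_i=p_{i,T_{i-1}}$ be the pheromone value of bit $i$ when it becomes relevant. The updates in steps $T_{i-1},\dots,T_i-1$ use $x_i^*=0$, and all later updates use $x_i^*=1$. Hence
$$Y_i-\rho(T_i-T_{i-1})\le p_{i,T_i}\le Y_i,\tag{2}$$
and $p_{i,t}$ is nondecreasing for $t\ge T_i$.

## 3 Bits in Random State

Bits to the right of the leftmost zero of $x^*$ have not been subject to selection. This observation was used for ACO by Doerr, Neumann, Sudholt and Witt (2007). We need a conditional version of it.

Fix a run, and consider an additional *neutral bit* with its own randomness and no effect on the fitness. Its pheromone $y_t$ starts at $1/2$. Its value $b$ in $x^*$ is redrawn in each accepted step $t$, and equals 1 with probability $y_t$. We write $\mathrm P^\circ$ and $\mathrm E^\circ$ for probabilities and expectations over the neutral bit, with the run fixed. Let $\mu_t$ be the distribution of $y_t$ under $\mathrm P^\circ$. It has finite support, is symmetric about $1/2$, and depends only on the accepted steps before $t$. Inequality (1) also holds for $y_t$.

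A *block* consists of an accepted step and all steps before the next accepted one. A block, or an initial part of a block, of length $h$ has *weight* $\varepsilon=1-(1-\rho)^h$. Note that $\rho\le\varepsilon\le h\rho$. If it starts in step $s$, then
$$y_{s+h}=[u]\le u+\varepsilon/n,\qquad\text{where }u=(1-\varepsilon)y_s+\varepsilon b,\quad \mathrm E^\circ(u\mid y_s)=y_s.\tag{3}$$

Let $s$ be accepted and $0\le t-s<w$. Summing (3) gives $\mathrm E^\circ(y_t\mid y_s)\le y_s+1/(4n)\le 5y_s/4$. By Markov's inequality,
$$\mathrm P^\circ(y_t\le3y_s\mid y_s)\ge1/2.\tag{4}$$
Moreover, if blocks or initial parts of blocks have total length at least $w$, their weights satisfy
$$\sum\varepsilon\ge1-\prod(1-\varepsilon)\ge1-e^{-1/4}>1/5.\tag{5}$$

We expose the randomness bit by bit. Let $\mathcal H_i$ be the $\sigma$-field generated by all $U_{r,t}$ with $r\le i$ and $t\ge1$.

**Lemma 1.** *For both algorithms, $\mathcal H_i$ determines $T_0,\dots,T_i$ and the accepted steps up to $T_i$. Given $\mathcal H_i$, the values $p_{r,T_i}$ with $r>i$ are independent with distribution $\mu_{T_i}$. The variables $U_{r,t}$ with $r>i$ and $t\ge T_i$ remain independent and uniform, and are independent of these values.*

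**Proof:** Before step $T_i$, all constructed solutions have fewer than $i$ leading ones. Every comparison is then decided by the first $i$ bits, and these bits also reveal when $T_i$ occurs. Induction over the steps proves the first claim. Once the accepted steps are fixed, $p_{r,T_i}$ is computed from the variables $U_{r,t}$ with $t<T_i$ exactly as for the neutral bit. This proves the other claims. ∎

The lemma extends to any finite stopping time of the filtration $(\mathcal H_i)$ by distinguishing its values.

By (1), bits $a+1,\dots,a+m$ can all be 1 in a step $t\in[T_a,T_a+w)$ only if $U_{r,t}<(1+3p_{r,T_a})/4$ for each of them. These thresholds have mean $5/8$. Lemma 1 and a union bound give
$$\mathrm P(T_{a+m}<T_a+w)\le w\,(5/8)^m.\tag{6}$$

The next lemma shows when the neutral bit ends up near a border. It is needed only for the leading constants. Its proof adapts the moment duality between allele frequencies and coalescents from population genetics (see Bertoin and Le Gall, 2003) to the presence of borders.

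**Lemma 2.** *Let $\varepsilon_1,\dots,\varepsilon_M$ be the weights of the last $M$ blocks before an accepted step $t$. For every integer $k\ge2$,*
$$\mathrm E^\circ(1-y_t)^k\ge\frac12-k\prod_j(1-\varepsilon_j^2)-\frac8n\Big(k+\min\Big\{M,\ N\ln k+\sum_j\varepsilon_j\Big\}\Big).$$

**Proof:** In (3) we have $1-u=(1-\varepsilon)(1-y_s)+\varepsilon(1-b)$. For an integer $a\ge1$, the binomial theorem yields
$$\mathrm E^\circ\big((1-u)^a\mid y_s\big)=\mathrm E_K\,(1-y_s)^{a-(K-1)_+},\qquad K\sim\mathrm{Bin}(a,\varepsilon).$$
Replacing $u$ by $[u]$ lowers the left side by at most $a\varepsilon/n$.

Number the blocks backwards in time. Independently of the neutral bit, define $Z_0=k$ and $Z_j=Z_{j-1}-(K_j-1)_+$, where $K_j\sim\mathrm{Bin}(Z_{j-1},\varepsilon_j)$. Let $s$ be the first step of block $M$. Induction over the blocks gives
$$\mathrm E^\circ(1-y_t)^k\ge\mathrm E^\circ(1-y_s)^{Z_M}-\frac1n\sum_j\varepsilon_j\,\mathrm E^\circ Z_{j-1},$$
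where $\mathrm E^\circ$ now also averages over the $Z_j$. The first term on the right is at least $\frac12\mathrm P^\circ(Z_M=1)\ge\frac12-\mathrm E^\circ(Z_M-1)$.

The expected decrease of the chain from state $a$ is
$$d=\mathrm E_K(K-1)_+=\varepsilon\sum_{i=1}^{a-1}\big(1-(1-\varepsilon)^i\big).$$
Since $d\ge(a-1)\varepsilon^2$, we get $\mathrm E^\circ(Z_M-1)\le k\prod_j(1-\varepsilon_j^2)$.

Next, $1-(1-\varepsilon)^i\ge\frac{i}{2a}\min\{1,a\varepsilon\}$, so $d\ge\frac18a\varepsilon\min\{1,a\varepsilon\}$ for $a\ge2$. Using $\varepsilon\ge\rho$, we obtain for all $a\ge1$ that
$$a\varepsilon\le8d+1\qquad\text{and}\qquad a\varepsilon\le8d+8Nd/a+\varepsilon.$$
The lemma follows by summing these inequalities, because $\sum_j(Z_{j-1}-Z_j)\le k$ and $\sum_j(Z_{j-1}-Z_j)/Z_{j-1}\le\ln k$. ∎

## 4 LeadingOnes

Two quantities determine the leading constants. The first is
$$S_n=\frac n2\sum_{i=1}^n(1-1/n)^{1-i}=(1+o(1))\frac{e-1}2\,n^2,$$
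the expected number of mutations made by the (1+1) EA. The second is the integral of the decreasing function $g(x)=-\ln(1-e^{-x})$, namely
$$\int_0^\infty g(x)\,dx=\sum_{j\ge1}j^{-2}=\frac{\pi^2}6.$$

### 4.1 Upper Bounds

We refine the layering argument of Neumann, Sudholt and Witt (2009). There, every new leading one is granted the same time for its pheromone to grow. We grant a time proportional to the pheromone that is still missing.

**Theorem 1.** *For MMAS and MMAS\* and every $0<\rho\le1$, we have $\mathrm E\,T=O(nN/\ln(1+\kappa))$. Moreover,*
$$\mathrm E\,T\le(1+o(1))\,S_n\ \text{ if }\kappa\to0,\qquad \mathrm E\,T\le(1+o(1))\frac{\pi^2}{12}\cdot\frac{nN}{\ln\kappa}\ \text{ if }\kappa\to\infty.$$

**Proof:** Let $\delta>0$ and $u_i=1-p_{i,T_i}$. Define $V_0=1$ and
$$V_i=\max\{V_{i-1},T_i\}+\lceil\delta Nu_i\rceil.$$
For $s\ge1$, Bernoulli's inequality gives
$$p_{r,T_r+s}=\min\{1-1/n,\ 1-u_r(1-\rho)^s\}\ge(1-1/n)(1-e^{-\rho s})^{u_r}.$$
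For $r\le i$ we have $V_i-T_r\ge\delta N(u_r+\dots+u_i)$. Hence, for all $t\ge V_i$,
$$\prod_{r\le i}p_{r,t}\ge(1-1/n)^i\exp\Big(-\sum_{r\le i}u_r\,g\big(\delta(u_r+\dots+u_i)\big)\Big)\ge(1-1/n)^i\,e^{-\pi^2/(6\delta)}.$$
The last step holds because the sum is a lower Riemann sum of $g(\delta x)$.

By Lemma 1 and symmetry, $T_i=T_{i-1}$ with probability $1/2$, and then $T_i\le V_{i-1}$. In any case, $V_{i-1}$ is known after step $T_{i-1}$. Each step after $V_{i-1}$ produces at least $i$ leading ones with probability at least $\frac1n(1-1/n)^{i-1}e^{-\pi^2/(6\delta)}$. Thus $\sum_{i\le n}\mathrm E(T_i-V_{i-1})_+\le S_ne^{\pi^2/(6\delta)}$, and
$$\mathrm E\,T\le\mathrm E\,V_n\le n+1+\delta N\sum_{i\le n}\mathrm E\,u_i+S_n\,e^{\pi^2/(6\delta)}.\tag{7}$$

In particular, $\mathrm E\,T$ is finite. For bounded $\kappa$, take $\delta=1$ and use $u_i\le1$. This gives $O(n^2)$, and $n^2\le nN/\ln(1+\kappa)$. For $\kappa\to0$, the choice $\delta=\kappa^{-1/2}$ gives $(1+o(1))S_n$.

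For $\kappa$ above a large constant, take $\delta=\pi^2/(6(\ln\kappa-2\ln\ln\kappa))\le1/2$. By (2) and $\mathrm E\,Y_i=1/2$, we have $\sum_{i\le n}\mathrm E\,u_i\le n/2+\rho\,\mathrm E\,T$. So (7) becomes
$$(1-\delta)\,\mathrm E\,T\le\delta nN/2+O(nN/\ln^2\kappa),$$
which proves the remaining claims. ∎

### 4.2 A Matching Lower Bound

As in Neumann, Sudholt and Witt (2007), the obstacle to fast progress is a supply of bits with small pheromone values. Our reason for this supply is different, and it applies to MMAS as well. If small values were rare, the algorithm would quickly gain many leading ones whose pheromones are still far from the upper border. It would then rarely reproduce its own prefix. So few steps would be accepted, blocks would be long, and long blocks create small pheromone values.

To make this precise, we divide the run into *phases*. Put $a_0=0$ and
$$\sigma_j=T_{a_j},\qquad a_{j+1}=\min\{i:T_i\ge\sigma_j+w\}.$$
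Phase $j$ starts in the accepted step $\sigma_j$. Its first $w$ steps form its *window* $I_j$. Each $a_j$ is a stopping time of $(\mathcal H_i)$, and we write $\mathrm P_j,\mathrm E_j$ for conditioning on $\mathcal H_{a_j}$. We measure the supply of small values by the quantile
$$z_j=\min\{z:\mu_{\sigma_j}([0,z])\ge1/32\}\le1/2,$$
which is determined by $\mathcal H_{a_j}$. In the next three proofs we abbreviate $a=a_j$, $\sigma=\sigma_j$ and $z=z_j$.

The first two lemmas show that progress is slow when $z_j$ is small.

**Lemma 3.** $\mathrm E_j(a_{j+1}-a_j)\le C\ln(2+Nz_j)$.

**Proof:** Call a bit $i$ with $a<i\le a_{j+1}$ *hard* if $Y_i\le\min\{3z,1/2\}$. Let $X$ be the number of hard bits.

The event $a<i\le a_{j+1}$ is determined by $\mathcal H_{i-1}$, and it implies $T_{i-1}\in I_j$. For $t\in I_j$, inequality (4) gives $\mu_t([0,3z])\ge1/64$, and symmetry gives $\mu_t([0,1/2])\ge1/2$. By Lemma 1, each such bit is hard with conditional probability at least $1/64$. Therefore $\mathrm E_j(a_{j+1}-a)\le64\,\mathrm E_jX$.

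Suppose that $X\ge m+2$, and let $i$ be the $(m+1)$-st hard bit. Then $i<a_{j+1}$, so $T_i\in I_j$. In step $T_i$, bit $i$ has pheromone at most $3z$ by (2). The $m$ earlier hard bits have pheromone at most $5/8$ by (1). So this step sets bits $a+1,\dots,i$ to 1, although the product of their pheromones is at most $\theta=3z(5/8)^m$.

In any given step, this has probability at most $\theta$. Indeed, given the earlier steps, it suffices to consider the least index at which the product is at most $\theta$. A union bound over the window gives $\mathrm P_j(X\ge m+2)\le3Nz(5/8)^m$. Summing the minimum of this bound and 1 over $m\ge0$ proves the claim. ∎

**Lemma 4.** *If $Nz_j<3$, then $\mathrm P_j(\sigma_{j+1}-\sigma_j\ge n)\ge c$.*

**Proof:** With probability at least $1/32$ we have $Y_{a+1}\le z$. Assume this. As long as bit $a+1$ is set to 0 from step $\sigma$ on, its pheromone in step $\sigma+s$ is at most $\max\{z(1-\rho)^s,1/n\}\le1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the bit is 0 in all steps $\sigma,\dots,\sigma+n-1$ with probability at least $e^{-2(Nz+1)}\ge e^{-8}$. In that case $\sigma_{j+1}\ge T_{a+1}\ge\sigma+n$. ∎

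It remains to show that $z_j$ cannot often be large. We use the concave potential $\Phi(y)=\sqrt{1+Ny}$. Square-root potentials for neutral bits also appear in Doerr and Zheng (2020). Without borders, a block of weight $\varepsilon$ lowers the expected potential by
$$D(y,\varepsilon)=\Phi(y)-(1-y)\,\Phi((1-\varepsilon)y)-y\,\Phi((1-\varepsilon)y+\varepsilon).$$
As a function of $\varepsilon$, this is nonnegative, convex and zero at 0. It is therefore nondecreasing.

Call the nonempty intersections of blocks with $I_j$ the *pieces* of phase $j$. Since $\sigma_j$ is accepted, each piece is an initial part of a block. Let $\Delta_j$ be the sum of $\mathrm E^\circ D(y_s,\varepsilon)$ over these pieces, where $s$ and $\varepsilon$ are the first step and the weight of the piece.

We have $0\le\Phi'\le N/2$. By (3), the borders therefore add at most $N\varepsilon/(2n)\le h/(2n)$ to the potential in a block of length $h$. Sum the expected changes of the potential over all blocks, cutting the run after step $t+w-1$. For every run, this gives
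$$\sum_{j:\,\sigma_j\le t}\Delta_j\le\Phi(1/2)-1+\frac{t+w}{2n}\le\sqrt N+\frac{t+N}n.\tag{8}$$
The following lemma is the main step. It shows that a phase with large $z_j$ contributes much to this sum.

**Lemma 5.** *If $Nz_j\ge3$, then $\mathrm E_j\Delta_j\ge c\,(Nz_j)^{1/4}$.*

**Proof:** Let $z'$ be minimal with $\mu_\sigma([0,z'])\ge1/16$. Then $z'\le1/2$ and $\mu_\sigma([z,z'])\ge1/32$. Fix $y\in[z,z']$ and put $m=\lceil3\ln(Ny)\rceil$. Let $R$ be the number of pieces, that is, the number of accepted steps in $I_j$.

We first show that
$$\mathrm P_j(R\le8m/y)\ge\tfrac12(15/16)^m\ge c\,(Ny)^{-1/5}.\tag{9}$$
Let $F$ be the event that $p_{r,\sigma}\ge y$ for all $a<r\le a+m$. Since $\mu_\sigma([0,y))\le1/16$, Lemma 1 gives $\mathrm P_j(F)\ge(15/16)^m$. Condition on $F$. There are two kinds of accepted steps $s\in I_j\setminus\{\sigma\}$.

* Suppose $\ell_{s-1}\ge a+m$. Then acceptance requires bits $a+1,\dots,a+m$ to be 1. Given $F$, the numbers $(1+3p_{r,\sigma})/4$ are independent, each with mean at most $\frac58\cdot\frac{16}{15}=\frac23$. By (1), the expected number of such steps is at most $w(2/3)^m\le1/y$.
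* Suppose $a\le\ell_{s-1}<a+m$. Then acceptance requires the first $\ell_{s-1}$ bits to be 1. Given this and the earlier steps, the step is a strict improvement with probability at least $3y/4$, again by (1). There are at most $m$ such improvements. So the expected number of these steps is at most $4m/(3y)$.

Hence $\mathrm E_j(R\mid F)\le1+1/y+4m/(3y)\le4m/y$. Markov's inequality and $3\ln(16/15)<1/5$ yield (9).

Next we bound the loss of potential when $R$ is small. Let $\psi(v)=1+v/2-\sqrt{1+v}$. This function is convex and increasing for $v\ge0$. It satisfies $\psi(0)=0$, and $\psi(v)\ge v^2/12$ on $[0,1]$. The quantity $D(x,\varepsilon)$ is the expected gap between $\Phi$ and its tangent at $x$, evaluated at $(1-\varepsilon)x+\varepsilon b$. Keeping only the outcome $b=1$ gives
$$D(x,\varepsilon)\ge x\,\Phi(x)\,\psi\!\left(\frac{\varepsilon(1-x)}{x+\rho}\right).$$

Condition the neutral bit on $y_\sigma=y$, and let $s\in I_j$. By (1) and (4), we have $3y/4\le y_s\le\min\{3y,5/8\}$ with probability at least $1/2$. As $\rho\le y$, it follows that
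$$\mathrm E^\circ\big(D(y_s,\varepsilon)\mid y_\sigma=y\big)\ge\tfrac14\,y\sqrt{Ny}\;\psi\!\left(\frac{\varepsilon}{11y}\right).$$
If $R\le8m/y$, then (5) and convexity give
$$\sum_{\text{pieces}}\psi\!\left(\frac{\varepsilon}{11y}\right)\ge R\,\psi\!\left(\frac1{55Ry}\right)\ge\frac{8m}y\,\psi\!\left(\frac1{440m}\right)\ge\frac c{my}.$$

So the loss conditional on $y_\sigma=y$ is at least $c\sqrt{Ny}/m$ whenever $R\le8m/y$. We integrate over $y$ and apply (9):
$$\mathrm E_j\Delta_j\ge c\int_{[z,z']}\frac{(Ny)^{3/10}}{\ln(Ny)}\,d\mu_\sigma(y)\ge c\,(Nz)^{1/4}.\qquad∎$$

Together, the three lemmas bound the fitness that can be reached in a given number of steps.

**Theorem 2.** *For MMAS and MMAS\*, every $0<\rho\le1$ and every $t\ge1$,*
$$\mathrm E\,\ell_t\le C\big(\sqrt n+(1+\rho t)\ln(1+\kappa)\big).$$

**Proof:** If $J$ is the first phase with $\sigma_J>t$, then $\ell_t<a_J$. The event $\sigma_j\le t$ is determined by $\mathcal H_{a_j}$, so Lemma 3 gives
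$$\mathrm E\,\ell_t\le C\,\mathrm E\sum_{j:\,\sigma_j\le t}\ln(2+Nz_j).$$
Put $\bar\kappa=\max\{1,\kappa\}$, and note that $1/(n\bar\kappa)=\rho\min\{1,\kappa\}\le2\rho\ln(1+\kappa)$.

First consider the phases with $Nz_j\ge3\bar\kappa^8$. They satisfy $\ln(2+Nz_j)\le C(Nz_j)^{1/8}\le C(Nz_j)^{1/4}/\bar\kappa$. By Lemma 5 and (8), their expected contribution is at most
$$\frac C{\bar\kappa}\Big(\sqrt N+\frac{t+N}n\Big)\le C\Big(\sqrt n+1+\frac t{n\bar\kappa}\Big).$$

Now consider the other phases. If $\kappa\ge1$, each contributes $O(\ln(1+\kappa))$, and at most $1+t/w\le1+4\rho t$ phases start by step $t$. If $\kappa<1$, each contributes $O(1)$ and satisfies the assumption of Lemma 4. At most $1+t/n$ phases of length at least $n$ start by step $t$. So the expected number of these other phases is $O(1+t/n)$.

All contributions are within the claimed bound. ∎

**Theorem 3.** *For $2^{-n/2}\le\rho\le1$, the expected optimization time of both MMAS and MMAS\* on LeadingOnes is*
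$$\Theta\!\left(\frac n{\rho\ln(1+1/(n\rho))}\right),$$
*with constants independent of $\rho$.*

**Proof:** The upper bound is Theorem 1. Let $L=\ln(1+\kappa)$, and let $C$ be the constant of Theorem 2.

If $L\le n/(8C)$, take $t=\lfloor nN/(8CL)\rfloor\ge1$. Then $\mathrm P(T\le t)\le\mathrm E\,\ell_t/n\le1/4+o(1)$, so $\mathrm E\,T=\Omega(nN/L)$.

Otherwise $nN/L\le8CN$, and it suffices to show $\mathrm E\,T=\Omega(N)$. By (6), $\mathrm P(T\le w)\le2^{n/2}(5/8)^n=o(1)$. Since $w\ge N/4$, the claim follows. ∎

### 4.3 Leading Constants

For exact constants, we need almost half of the bits to have a small pheromone value when they become relevant.

**Lemma 6.** *Consider either (i) MMAS\* with $\rho=1/\mathrm{poly}(n)$, or (ii) MMAS with $n\rho/\ln n\to\infty$. Let $0<\eta<1$ be fixed, and let $\zeta=\zeta(n)\le1$ satisfy $n\zeta\to\infty$. Then, uniformly for $\eta n\le i\le n$,*
$$\mathrm P(Y_i\le\zeta)\ge1/2-o(1).$$

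**Proof:** Let $k=\lceil\sqrt{n/\zeta}\rceil$. Then $k=o(n)$ and $k\zeta\to\infty$. We have $\mathrm P(Y_i\le\zeta)\ge\mathrm E(1-Y_i)^k-e^{-k\zeta}$. By Lemmas 1 and 2, it suffices to find, with probability $1-o(1)$, a number $M$ such that the last $M$ blocks before $T_{i-1}$ satisfy
$$\prod_j(1-\varepsilon_j^2)\le n^{-2}\qquad\text{and}\qquad\min\Big\{M,\ N\ln n+\sum_j\varepsilon_j\Big\}=o(n).$$

(i) Choose $m=O(\log n)$ with $w(5/8)^m\le n^{-2}$. By (6), with probability at least $1-1/n$ we have $T_{a+m}-T_a\ge w$ for all $a<n$. MMAS\* accepts only the steps $T_0,T_1,\dots$, so the steps in $[T_a,T_{a+m})$ form at most $m$ blocks. By (5) and the Cauchy–Schwarz inequality, their squared weights sum to at least $1/(25m)$. Take $\lceil50m\ln n\rceil$ consecutive intervals of this kind, the last ending just before $T_{i-1}$. They contain $M=O(\log^3n)$ blocks, and $\sum_j\varepsilon_j^2\ge2\ln n$. Both conditions follow.

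(ii) Collect blocks backwards from $T_{i-1}$ until their weights sum to at least $2N\ln n$, or until none is left. The sum is at most $2N\ln n+1=o(n)$, which gives the second condition.

If the sum reaches $2N\ln n$, then $\sum_j\varepsilon_j^2\ge\rho\sum_j\varepsilon_j\ge2\ln n$, which gives the first condition. Otherwise all blocks before $T_{i-1}$ have been collected. A block of length $h$ satisfies
$$1-\varepsilon^2\le(1-\rho)^h(1+h\rho)\le(1-\rho^2)^h.$$
So the first condition holds unless $T_{i-1}\le t:=\lceil2N^2\ln n\rceil$. Since $t=o(n^2)$, Theorem 2 bounds the probability of this event by $\mathrm E\,\ell_t/(i-1)=O(\sqrt n+t/n)/(i-1)=o(1)$. ∎

For large evaporation factors, the expected time agrees asymptotically with that of the (1+1) EA.

**Theorem 4.** *The expected optimization time on LeadingOnes is $(1+o(1))\frac{e-1}2n^2$ for MMAS\* if $n\rho\to\infty$, and for MMAS if $n\rho/\ln n\to\infty$.*

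**Proof:** By Theorem 1, only the lower bound is needed. Let $\zeta=\sqrt{\rho/n}$, so that $n\zeta\to\infty$ and $N\zeta\to0$. Put $\lambda_i=\frac1n(1-1/n)^{i-1}$.

Condition on $Y_i\le\zeta$. Step $T_{i-1}$ produces at least $i$ leading ones with probability at most $\zeta$. As long as $T_i$ has not occurred, step $T_{i-1}+s$ with $s\ge1$ does so with probability at most $\max\{\zeta(1-\rho)^s,\lambda_i\}$. Since $1-\max\{\alpha,\lambda\}\ge(1-\alpha)(1-\lambda)$ and $\sum_{s\ge0}\zeta(1-\rho)^s=N\zeta$, we obtain
$$\mathrm P(T_i-T_{i-1}>s\mid Y_i\le\zeta)\ge(1-N\zeta)(1-\lambda_i)^s\qquad(s\ge0).$$

Fix $0<\eta<1$. Summing over $s$ and using Lemma 6 gives $\mathrm E(T_i-T_{i-1})\ge(1-o(1))/(2\lambda_i)$, uniformly for $\eta n\le i\le n$. Hence $\mathrm E\,T\ge(1-o(1))S_n-e\eta n^2/2$. As $\eta$ was arbitrary, the theorem follows. ∎

For small evaporation factors, the bottleneck is the reproduction of the prefix. The idea is to sum the negative logarithm of its probability over time. Each leading one that starts from a small pheromone value adds about $N\pi^2/6$ to this sum. However, such bits are rarely gained while the negative logarithm exceeds $\ln\kappa$ by a constant factor.

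**Theorem 5.** *If $\rho=1/\mathrm{poly}(n)$ and $n\rho\to0$, the expected optimization time of MMAS\* on LeadingOnes is*
$$(1+o(1))\,\frac{\pi^2}{12}\cdot\frac n{\rho\ln(1/(n\rho))}.$$

**Proof:** Again only the lower bound is needed. Fix $0<\eta<1$, and put
$$\zeta=\min\{\kappa^\eta,\sqrt n\}/n,\qquad\theta=\kappa^{-1-2\eta}.$$
Call a bit $i\le n$ *low* if $Y_i\le\zeta$. The constant in Lemma 6 can be arbitrarily small, so the expected number of low bits is at least $(1/2-o(1))n$. Call a low bit *exceptional* if $T_i\le nN$ and $\prod_{r<i}p_{r,T_i}<\theta$.

We first show that exceptional bits are rare. Fix a step $t$ and condition on the earlier steps. List in increasing order the indices $i$ with $p_{i,t}\le\zeta$ and $\prod_{r<i}p_{r,t}<\theta$. The leading ones of the new solution reach the $m$-th listed index with probability at most $\theta\zeta^m$. By (2), every exceptional bit $i$ is listed and reached in step $T_i$. So the expected number of exceptional bits is at most
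$$2nN\theta\zeta\le2n\kappa^{-\eta}=o(n).$$
The set $G$ of low, non-exceptional bits therefore satisfies $\mathrm E|G|\ge(1/2-o(1))n$.

For integers $s$ with $\eta N\le s\le N/\eta$, define
$$\varphi(s)=-\ln\big(1-(1-\zeta)(1-\rho)^s\big).$$
Let $\varphi(s)=0$ for all other integers. Then $0\le\varphi\le g(\eta)$. Since $\rho\to0$ and $\zeta\to0$,
$$\sum_s\varphi(s)=(\gamma_\eta+o(1))N,\qquad\text{where }\gamma_\eta=\int_\eta^{1/\eta}g(x)\,dx.$$
For every $r\in G$, inequality (2) and the update rule give $\varphi(t-T_r)\le-\ln p_{r,t}$ for all $t\ge1$.

Suppose that $T\le nN$. We claim that, for every $t\ge1$,
$$\sum_{r\in G}\varphi(t-T_r)\le\ln(1/\theta)+g(\eta).$$
Only bits with $T_r\le t$ contribute. If there are any, let $i$ be the largest. Its own term is at most $g(\eta)$. The pheromones of the bits $r<i$ do not decrease after $T_i$, and $i$ is not exceptional. Hence $\prod_{r<i}p_{r,t}\ge\theta$, which proves the claim.

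Summing the claim over $1\le t\le T+N/\eta$ yields
$$|G|\,(\gamma_\eta+o(1))N\le(T+N/\eta)\big((1+2\eta)\ln\kappa+g(\eta)\big).$$
For large $n$, this also holds when $T>nN$, because $|G|\le n$ and $\kappa\to\infty$. Taking expectations, we get
$$\mathrm E\,T\ge(1-o(1))\frac{\gamma_\eta}{2(1+2\eta)}\cdot\frac{nN}{\ln\kappa}-\frac N\eta.$$
The last term is negligible, since $\ln\kappa=O(\log n)$. Finally, $\gamma_\eta\to\pi^2/6$ as $\eta\to0$. ∎

## 5 Conclusions

We have determined the order of the expected optimization time of MMAS and MMAS\* on LeadingOnes for all $2^{-n/2}\le\rho\le1$. In this range, accepting equally good solutions changes the expected time by at most a constant factor, and the time is quadratic exactly when $\rho=\Omega(1/n)$. For MMAS\* with $\rho=1/\mathrm{poly}(n)$, we have also found the leading constants when $n\rho\to\infty$ and when $n\rho\to0$. In both regimes, Theorem 1 shows that MMAS is slower than MMAS\* by at most a factor $1+o(1)$.

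We have not determined the leading constant for $\rho=\Theta(1/n)$, nor that of MMAS for $\rho=O((\log n)/n)$. In particular, it remains open whether accepting equally good solutions saves a constant factor for small $\rho$.
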